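# A Trichotomy for the Recovery of Preferences from Binary Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subject makes noisy choices between two alternatives, drawn independently from an unknown distribution under which indifference has probability zero. We ask how many choices are needed, in the worst case, to find a preference that misranks a new pair with probability at most $\eta$. When error probabilities are bounded away from one half, every class of complete and continuous preferences falls into one of three cases as $\eta\to0$. The number of choices is $O(\eta^{-1}\log(1/\eta))$, or it lies between constant multiples of $\eta^{-2}$ and $\eta^{-2}\log(1/\eta)$, or it is infinite. For transitive preferences in the middle case, the exact order is $W/\eta^2$, where $W$ is a combinatorial parameter of the class. Kemeny minimization, with ties counted as mistakes, attains this order. The middle case includes single-peaked and betweenness preferences, which have infinite VC dimension.

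## 1. Introduction

This paper classifies theories of preference by the amount of choice data that they require. An experimenter believes that her subject's preference lies in a class $\mathcal P$. She repeatedly draws two alternatives independently from one distribution and records his choice, which may be mistaken. How many observations does she need?

The model is that of Chambers, Echenique, and Lambert (2021), henceforth CEL. They prove consistency of a Kemeny-minimizing estimator for closed classes of locally strict preferences, and they bound its sample size when $\mathcal P$ has finite VC dimension. Their results leave open what happens when that dimension is infinite, and whether another estimator could do better.

We show that the answer is governed by the VC dimension $D$ of the class and the VC dimension $V$ of its contour sets. Suppose that indifference has probability zero and that error probabilities are bounded away from one half. The table gives the worst-case sample size needed to misrank at most a small fraction $\eta$ of pairs, up to factors independent of $\eta$.

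| Class | Sample size | Examples |
|---|---|---|
| $D<\infty$ | at most $\eta^{-1}\log(1/\eta)$ | subjective expected utility with finitely many states and prizes |
| $D=\infty$, $V<\infty$ | between $\eta^{-2}$ and $\eta^{-2}\log(1/\eta)$; exactly $\eta^{-2}$ under transitivity | single-peaked; betweenness |
| $V=\infty$ | infinite | max-min expected utility with three states |

In particular, no class requires on the order of $\eta^{-3/2}$ observations, or $\eta^{-3}$. The dimension of the space of alternatives never enters the exponent.

Two combinatorial results drive the classification. The first is that every class in the middle row contains arbitrarily tall *ladders*: collections of pairs that can be ranked freely while all comparisons across pairs stay fixed. If sampling is concentrated near $K$ such pairs, it takes about $K^2$ observations to see most of them, and ignorance of them costs an error of order $1/K$.

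The second is that a transitive class in the middle row rationalizes, in expectation, only $e^{O(\sqrt n)}$ of the $2^n$ possible responses to $n$ random problems. This holds even though the class rationalizes all responses to some sets of $n$ problems. The same ladders determine the coefficient of $\sqrt n$, up to a universal factor. As a result, the upper and lower bounds for transitive classes match in their dependence on the class as well as on $\eta$.

Section 2 presents the model, Section 3 the results, and Section 4 the applications. Section 5 discusses transitivity and the limits of the analysis. The theorems are proved in the appendices.

**1.1. Related literature.** The closest work is CEL and its online appendix, which derives rates for commodity spaces and subjective expected utility under finite VC dimension. Basu and Echenique (2020) and Chase and Prasad (2019) allow arbitrary joint distributions over the two alternatives. In their setting, no class with $D=\infty$ is uniformly learnable.

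The parameter $V$ is not new. Versions of it appear in Livni and Mansour (2019), Coregliano and Malliaris (2024, 2025), and Holzman, Moran, and Shlimovich (2026). Those papers show that its finiteness characterizes uniform estimation and packing under product measures, as well as learning from all pairs in a sample of points. That $V<\infty$ separates finite from infinite sample size is essentially their result. Our packing lemma is a quantitative form of the property studied by Coregliano and Malliaris (2025). Our estimator for nontransitive classes, and the example in Section 5.1, adapt the two-stage procedure and the permutation graphs of Holzman, Moran, and Shlimovich.

The first row of the table is also standard; see Tsybakov (2004) and Massart and Nédélec (2006). Our contribution is the middle row: the lower bound for every class in it, the matching upper bounds, the optimality of Kemeny minimization, and the count of rationalizable responses.

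Mao, Weed, and Rigollet (2018) find minimax rates for sorting a finite set from random comparisons. Bousquet et al. (2021) prove a different trichotomy, for learning curves under a fixed distribution.

## 2. Model

**2.1. Choice data.** The set of alternatives $X$ is a separable metric space. A *preference* is a complete relation $\succeq$ that is closed in $X\times X$. It need not be transitive. Its strict part $\succ$ is open, and its indifference part is denoted $\sim$.

Fix a nonempty class $\mathcal P$ of preferences. A Borel probability measure $\lambda$ on $X$ is *tie-free* if $\lambda^2(\sim)=0$ for every member of $\mathcal P$, where $\lambda^2$ is the product measure. Let $\Lambda$ be the set of tie-free measures with full support. These are the sampling distributions that CEL allow.

**Assumption 1.** *$\Lambda$ is nonempty.*

We maintain this assumption throughout and fix $\lambda_0\in\Lambda$. The class $\mathcal P$ need not be closed.

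The subject has a preference $\succeq^*\in\mathcal P$. He faces problems $(x_i,y_i)$, $i=1,\dots,n$, whose $2n$ alternatives are independent draws from some $\lambda\in\Lambda$. Independently across problems, he chooses $x_i$ with probability $q(x_i,y_i)$. The function $q$ is measurable, satisfies $q(x,y)+q(y,x)=1$, and exceeds $1/2$ when $x\succ^*y$.

Fix $h\in(0,1]$ and $k\ge0$. We use the noise condition of Tsybakov (2004).

**Assumption 2.** *For all $t\in(0,1]$, $\lambda^2\{|2q-1|<ht^k\}\le t$.*

For $k=0$, this says that mistakes have probability at most $(1-h)/2$. The case $k=0$, $h=1$ is choice without error. For $k>0$, the assumption holds with some $h$ if $|2q-1|$ is at least a positive multiple of $|u(x)-u(y)|^k$ and the utility difference has a bounded density. This is the form of noise that CEL use for expected utility.

Accuracy is measured by the population Kemeny distance
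$$d(\succeq,\succeq')=\lambda^2(\succ\triangle\succ'),$$
the probability that two preferences disagree on a new problem. Let $N(\eta)$ be the least $n$ for which some estimator is within distance $\eta$ of $\succeq^*$ with probability at least $3/4$, for all $\succeq^*\in\mathcal P$, all $\lambda\in\Lambda$, and all $q$ satisfying Assumption 2. The estimator may depend on $\mathcal P,\eta,h,k$, but not on $\lambda$ or $q$.

Let $L_n(\succeq)$ be the fraction of problems in which $\succeq$ fails to rank the chosen alternative strictly above the rejected one. A *Kemeny minimizer* is any minimizer of $L_n$ over $\mathcal P$. Unlike CEL, we count a tie as a mistake. On a countable class the two criteria agree almost surely.

Write $L(\succeq)=\mathbf E L_n(\succeq)$. Under Assumption 2,
$$L(\succeq)-L(\succeq^*)=\int_{\succ\triangle\succ^*}|2q-1|\,\mathrm d\lambda^2\ \ge\ h\left(\frac{d(\succeq,\succeq^*)}2\right)^{k+1}.\tag{1}$$
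The inequality follows by taking $t=d(\succeq,\succeq^*)/2$.

**2.2. Dimensions and ladders.** A *response* to a list of problems specifies a choice in each. A preference *rationalizes* the response if it ranks every chosen alternative strictly above the rejected one. The list is *shattered* if every response is rationalized by some member of $\mathcal P$.

The *VC dimension* $D$ is the supremum of the lengths of shattered lists. The *contour dimension* $V$ is the same supremum over lists of the form $(x,y_1),\dots,(x,y_m)$. Thus $V\le D$. If all strict upper contour sets belong to one family of finite VC dimension, then $V$ is finite, however those sets vary from one indifference curve to the next.

**Definition.** A *ladder* of height $K$ and width $w$ consists of disjoint $w$-element sets $A_1,\dots,A_K\subset X$, called *rungs*, and a preference $\succeq_S\in\mathcal P$ for each $S\subseteq\bigcup_jA_j$, such that:

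(a) on each rung, $x\succ_Sy$ whenever $x\in A_j\cap S$ and $y\in A_j\setminus S$;

(b) any two alternatives on different rungs are ranked strictly, and in the same way, by all the $\succeq_S$.

The *ladder width* $W$ is the supremum of those $w$ for which ladders of width $w$ exist at every height.

Informally, $W$ counts the degrees of freedom that can be exercised separately on each of arbitrarily many indifference curves.

Below, $c$ and $C$ denote positive constants that depend at most on $k$ and may change from line to line. Constants implicit in $O(\cdot)$ may also depend on $\mathcal P$ and $h$.

## 3. Main results

**3.1. Convergence rates for general classes.** The first theorem does not require transitivity.

**Theorem 1.** *Under Assumptions 1 and 2, exactly one of the following holds.*

1. *$D<\infty$, and $N(\eta)=O\big(\eta^{-(2k+1)}\log(1/\eta)\big)$.*
2. *$D=\infty$ and $V<\infty$. Ladders of width two exist at every height, and as $\eta\to0$,*
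$$\frac{c}{h^2\eta^{2k+2}}\le N(\eta)=O\left(\frac{\log^p(1/\eta)}{\eta^{2k+2}}\right),$$
*where $p=1$ if $k=0$ and $p=3$ if $k>0$.*
3. *$V=\infty$, and $N(\eta)=\infty$ for $\eta\le1/100$.*

The lower bound in the second case does not follow from the usual shattering argument. The experimenter also observes choices between alternatives taken from different shattered problems, and these may reveal the answers to the shattered problems. A ladder removes this source of information.

**3.2. Convergence rates for transitive classes.** Under transitivity, the Kemeny minimizer attains the exponent of the middle case. It uses no knowledge of $\lambda$, $q$, $h$, $k$, or $\eta$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that all members of $\mathcal P$ are transitive, and that $1\le V<\infty$. Let $\eta,\delta\in(0,1)$ and $\theta=h\eta^k$.*

1. *With probability at least $1-\delta$, every Kemeny minimizer is within distance $\eta$ of $\succeq^*$, provided that*
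$$n\ge C\,\frac{V+\log(2/\delta)}{\theta^2\eta^2}\,\log^2\frac2\theta.$$
2. *If $D=\infty$, then $2\le W\le CV$. For $\eta$ below a threshold that depends on $\mathcal P$ and $k$, part 1 holds with $W$ in place of $V$, and $N(\eta)\ge cW/(\theta^2\eta^2)$.*

For $k=0$, every transitive class in the middle case therefore satisfies
$$\frac{cW}{h^2\eta^2}\le N(\eta)\le\frac{CW\log^2(2/h)}{h^2\eta^2}$$
for all small $\eta$, with universal constants. At a given noise level, one integer determines the asymptotic data requirement of the theory, up to a constant factor.

The proof also extends Theorem 3 of CEL to these classes. Let $\rho$ be any metric on $\mathcal P$, for example one that induces closed convergence. Given $\lambda$, $q$, and $\succeq^*$, put
$$r(\eta)=\min\big\{1,\ \inf\{L(\succeq)-L(\succeq^*):\ \succeq\in\mathcal P,\ \rho(\succeq,\succeq^*)\ge\eta\}\big\}.$$

**Corollary 1.** *Suppose that Assumption 1 holds, that all members of $\mathcal P$ are transitive, that $1\le V<\infty$, and that $r(\eta)>0$. With probability at least $1-\delta$, every Kemeny minimizer has $\rho$-distance less than $\eta$ from $\succeq^*$, provided that*
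$$n\ge C\,\frac{V+\log(2/\delta)}{r(\eta)^2}\,\log^2\frac2{r(\eta)}.$$

The corollary does not use Assumption 2. It replaces the VC dimension in CEL's bound by the contour dimension, at the cost of a squared logarithm.

**3.3. The number of rationalizable responses.** Let $\Pi_n$ be the number of responses to $n$ random problems that $\mathcal P$ rationalizes. Then $2^{-n}\Pi_n$ is the probability that a subject who flips coins passes a revealed preference test of $\mathcal P$. It is the area of the theory in the sense of Selten (1991). Put $H(n)=\sup_{\lambda\in\Lambda}\log\mathbf E\,\Pi_n$.

**Theorem 3.** *Suppose that Assumption 1 holds and all members of $\mathcal P$ are transitive.*

1. *If $D<\infty$, then $H(n)=O(\log n)$.*
2. *If $D=\infty$ and $V<\infty$, then $c\sqrt{Wn}\le H(n)\le C\sqrt{Wn}$ for all large $n$, and $H(n)\le C\sqrt{Vn}$ for all $n$.*
3. *If $V=\infty$, then $cn\le H(n)\le n\log2$ for all large $n$.*

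When the problems can be chosen freely, the Sauer–Shelah lemma leaves only two possibilities, polynomial growth and $2^n$. Independent sampling of alternatives adds exactly one intermediate regime for transitive classes.

## 4. Applications

In this section $k=0$ and $h$ is fixed. The uniform distribution belongs to $\Lambda$ in each example.

**4.1. Single-peaked preferences.** Let $X=[0,1]$, and let $\mathcal P$ consist of the preferences with a continuous, strictly quasiconcave utility. Upper contour sets are intervals, so $V\le2$.

To build a ladder, take $A_j=\{1/2\pm j/(2K+2)\}$. Give a point of $A_j$ utility $-j+1/3$ if it lies in $S$, and $-j-1/3$ otherwise. Set $u(1/2)=0$ and $u(0)=u(1)=-K-1$, and interpolate linearly. This shows that $W\ge2$ and $D=\infty$. By Theorem 2, $N(\eta)$ has exact order $\eta^{-2}$.

**4.2. Betweenness preferences.** Let $X$ be the simplex of lotteries over $m+1$ prizes, with $m\ge2$. Consider the transitive preferences for which every indifference set is the intersection of $X$ with a hyperplane, with the better lotteries on one side and the worse lotteries on the other. The hyperplanes need not be parallel. This is the geometry of Dekel's (1986) betweenness model. Half-spaces in $\mathbf R^m$ have VC dimension $m+1$, so $V\le m+1$.

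We claim that $W\ge m$. Choose affine coordinates $(z,t)\in\mathbf R^{m-1}\times\mathbf R$ in which $X$ contains $[0,1]^m$. Take affinely independent $z_1,\dots,z_m\in[0,1]^{m-1}$, and let $A_j=\{(z_i,j/K):i\le m\}$.

Given $S$, let $a_{j/K}$ be the affine function of $z$ that equals $-1$ at $z_i$ if $(z_i,j/K)\in S$, and $+1$ at $z_i$ otherwise. Define $a_u$ for all real $u$ by linear interpolation in $u$, keeping it constant beyond the end points. For small $\gamma>0$, the map $u\mapsto u+\gamma a_u(z)$ has slope at least $1/2$, uniformly on $X$. Hence
$$t=u+\gamma a_u(z)$$
defines a continuous utility $u(z,t)$ whose level sets are hyperplanes. On $A_j$, the utility is above $j/K$ at points of $S$ and below it elsewhere. As $\gamma\to0$, it converges uniformly to $t$, so condition (b) holds for small $\gamma$.

Thus $N(\eta)$ has exact order $m/\eta^2$ as $\eta\to0$, with constants independent of $m$. Weakening independence to betweenness raises the exponent from at most one to exactly two, for any finite number of prizes above two.

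**4.3. Choice under uncertainty.** With finitely many states and prizes, nonconstant subjective expected utility preferences over Anscombe–Aumann acts are linear in a finite-dimensional space. So $D<\infty$.

Now let $X=[-1,1]^3$, and consider the utilities $\min_{p\in Q}p\cdot x$, where $Q$ ranges over compact convex sets of priors. Basu and Echenique (2020) show that max-min preferences with three states have infinite VC dimension. The contour dimension is infinite too.

Take distinct priors $p_0,\dots,p_m$ on a circle, and acts $y_1,\dots,y_m$ with $p_i\cdot y_i<0<p_j\cdot y_i$ for $j\ne i$. Given $S\subseteq\{1,\dots,m\}$, let $Q$ be the convex hull of $p_0$ and the $p_i$ with $i\notin S$. Then $y_i\succ0$ for $i\in S$, and $0\succ y_i$ otherwise. This class belongs to the third case of Theorem 1.

## 5. Discussion

**5.1. The role of transitivity.** Transitivity does not affect the exponent in Theorem 1. It does affect the logarithm and the performance of Kemeny minimization.

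**Proposition 1.** *There is a class satisfying Assumption 1, with $D=\infty$ and $V\le3$, such that:*

1. *For every $n$, there are $\lambda$ and $\succeq^*$ for which, with probability at least $3/4$, some Kemeny minimizer is at distance at least $3/4$ from $\succeq^*$.*
2. *If $k=0$ and $h<1$, then $N(\eta)$ has exact order $\eta^{-2}\log(1/\eta)$.*

The proof is in Appendix E. The distribution in the first part varies with $n$, so there is no conflict with CEL's consistency theorem.

**5.2. Scope.** The quantity $N(\eta)$ is a worst case over sampling distributions. A particular $\lambda$ may permit faster recovery, and may permit recovery when $V=\infty$. The first case of Theorem 1 is only an upper bound. In the middle case, we do not determine the logarithmic factors for $k>0$, or for nontransitive classes without errors. We make no claims about computation.

## Appendix A. Preliminaries

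**A.1. A countable subclass.** Fix a countable base of $X\times X$. For each finite union of basic sets that is contained in the strict part of some member of $\mathcal P$, select one such member. Let $\mathcal P_0$ be the resulting countable class.

For every $\succeq\in\mathcal P$ there is a sequence $\succeq_m\in\mathcal P_0$ such that each pair in $\succ$ eventually belongs to $\succ_m$. Hence $\mathcal P_0$ rationalizes the same responses as $\mathcal P$. Moreover, $d(\succeq_m,\succeq)\to0$ for every tie-free measure, and eventually $L_n(\succeq_m)\le L_n(\succeq)$.

Every Kemeny minimizer is therefore a $d$-limit of Kemeny minimizers in $\mathcal P_0$. It suffices to bound $d$ and $L$ for the latter. Almost surely, no member of $\mathcal P_0$ is indifferent between two of the sampled alternatives.

We also use the following perturbation. Finitely many strict comparisons among finitely many alternatives form an open condition. Since $\lambda_0$ is tie-free and has full support, we can move the alternatives, preserving those comparisons, so that they are distinct and none of the preferences involved ties any two of them.

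**A.2. Standard results.** Here $m\ge1$ is an upper bound on the VC dimension of a family of sets.

**(F1)** A family of subsets of a finite set shatters at least as many sets as it has members (Pajor, 1985). In particular, it has at most $\sum_{i\le m}\binom ni\le(en/m)^m$ traces on $n\ge m$ points.

**(F2)** Under any probability measure, the family can be covered by $(C/s)^m$ balls of radius $s\in(0,1]$ in the symmetric-difference metric (Haussler, 1995).

**(F3)** There is a rule that predicts whether a point $z_{a+1}$ belongs to an unknown set of the family, given which of $z_1,\dots,z_a$ belong to it. The rule uses only the traces of the family on these points. For i.i.d. points, it errs with probability at most $m/(a+1)$ for every set in the family (Haussler, Littlestone, and Warmuth, 1994).

**(F4)** For a countable family and the empirical measure $P_n$ of $P$, we have $\mathbf E\sup_E|P_n(E)-P(E)|\le C\sqrt{m/n}$. If the family almost surely has at most $G$ traces on $2n$ draws, then with probability at least $7/8$ all its members satisfy
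$$|P_n(E)-P(E)|\le C\big(\sqrt{P(E)\Gamma}+\Gamma\big),\qquad\Gamma=\log(2G)/n$$
(Boucheron, Bousquet, and Lugosi, 2005, Sections 3 and 5).

**(F5)** For $M\ge8$, there are at least $2^{M/8}$ vectors in $\{0,1\}^M$ with pairwise Hamming distance at least $M/8$ (the Varshamov–Gilbert bound; Tsybakov, 2009, Chapter 2).

**(F6)** If $G$ distributions each have Kullback–Leibler divergence at most $I$ from a common distribution, every test among them errs with average probability at least $1-(I+\log2)/\log G$ (Fano's inequality).

We also use symmetrization, the bounded differences inequality, and the maximal inequalities that follow from Hoeffding's and Bernstein's bounds. See Boucheron, Lugosi, and Massart (2013).

**A.3. From deviations to recovery.** For a countable $\mathcal G\subseteq\mathcal P$, define
$$Z(r)=\sup_{\succeq\in\mathcal G:\ d(\succeq,\succeq^*)\le r}\big|(L_n-L)(\succeq)-(L_n-L)(\succeq^*)\big|.$$
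Given $\eta\in(0,1)$ and $\theta=h\eta^k$, set
$$\varepsilon=\frac{c_0\,\theta\eta}{\log(2/\theta)}.\tag{2}$$

**Lemma 1.** *For every $C_1$ there is $c_0>0$, depending only on $C_1$ and $k$, with the following property. Suppose that Assumption 2 holds, that $\mathcal G$ has a member within distance $3\varepsilon$ of $\succeq^*$, and that*
$$\mathbf EZ(r)\le C_1\varepsilon\log(2+r/\varepsilon)\quad\text{for all }r\ge3\varepsilon.\tag{3}$$
*If $n\ge\varepsilon^{-2}\log(2/\delta)$, then with probability at least $1-\delta$ every minimizer of $L_n$ over $\mathcal G$ is within distance $\eta$ of $\succeq^*$.*

*Proof.* In this proof $C$ may depend on $C_1$. Take $c_0$ small enough that $3\varepsilon\le\eta$, and let $r_j=2^j\eta$. Changing one observation changes $Z(r_j)$ by at most $2/n$. Hence
$$\Pr\big(Z(r_j)>\mathbf EZ(r_j)+2j\varepsilon\big)\le e^{-2j^2n\varepsilon^2}\le(\delta/2)^j.$$
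With probability at least $1-\delta$, it follows that $Z(r_j)\le Cj\varepsilon\log(2+\eta/\varepsilon)$ for all $j\ge1$.

Suppose that a minimizer has distance in $(r_{j-1},r_j]$ from $\succeq^*$, with $j\ge1$. Comparing it with the member within $3\varepsilon$ shows that its excess loss is at most $3\varepsilon+2Z(r_j)$. By (1),
$$2^{j-k-2}\theta\eta\le Cj\varepsilon\log(2+\eta/\varepsilon)\le Cj\,c_0\log(2/c_0)\,\theta\eta.$$
For small $c_0$, this fails for every $j\ge1$. ∎

## Appendix B. Proof of Theorem 1

We first bound the number of distinguishable preferences. The bound is used both to construct an estimator and to find ladders. A family is *$s$-separated* if its pairwise distances exceed $s$.

**Lemma 2.** *Let $1\le V<\infty$, let $\lambda$ be tie-free, and let $s\in(0,1]$. Every $s$-separated $\mathcal F\subseteq\mathcal P$ satisfies*
$$\log|\mathcal F|\le\frac{CV^2}{s}\log\frac{2V}s.$$

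*Proof.* We may assume that $\mathcal F$ is finite. For almost every $y$, the sets $\{x:x\succ y\}$, with $\succeq\in\mathcal F$, have VC dimension at most $V$ once the null set of points tied with $y$ is removed. The same holds for lower contour sets.

Put $\gamma=s/6$ and $a=\lceil V/\gamma\rceil$. Draw $z_1,\dots,z_a,x,y$ independently from $\lambda$. Applying (F3) for each $y$ gives a rule that predicts $\mathbf 1\{x\succ y\}$ from the bits $\mathbf 1\{z_i\succ y\}$. Its error probability is at most $\gamma$ for every member of $\mathcal F$. Let it predict zero on inconsistent inputs.

By Markov's inequality and averaging over $\mathcal F$, we can fix $z_1,\dots,z_a$, outside the exceptional null set, so that at least half of $\mathcal F$ has conditional error probability at most $2\gamma$. Call these preferences *good*.

For each $i$, use (F2) to approximate every set $\{y:z_i\succ y\}$ within $\gamma/a$ by one of at most $(Ca/\gamma)^V$ representative sets. The *type* of a preference is its list of $a$ representatives.

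Feed the prediction rule the indicators of the representatives in place of the true bits. This changes its input with probability at most $\gamma$. We obtain a subset of $X\times X$ that depends only on the type and is within $3\gamma=s/2$ of every good preference of that type. Distinct good preferences therefore have distinct types, and $|\mathcal F|\le2(Ca/\gamma)^{Va}$. ∎

**Lemma 3.** *If $D=\infty$ and $V<\infty$, there are ladders of width two and every height.*

*Proof.* Fix a height $K$. Take $M\ge K$ shattered problems, with a rationalizing preference $\succeq_b$ for each response $b\in\{0,1\}^M$. By the perturbation in A.1, we may assume that the $2M$ alternatives are distinct and that no $\succeq_b$ ties two of them.

Choose disjoint open neighborhoods $U_z$ of these alternatives on which all the comparisons between them persist, for every $b$. Let $\lambda$ be the average of the measures $\lambda_0(\cdot\mid U_z)$. It is tie-free.

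By Lemma 2, the preferences $\succeq_b$ are covered by at most $G$ balls of radius $s$ centered among them, where $G$ depends only on $V$ and $s$. So there are a center $\succeq^\circ$ and a set $\mathcal B\subseteq\{0,1\}^M$ of size at least $2^M/G$ such that $d(\succeq_b,\succeq^\circ)\le s$ for all $b\in\mathcal B$.

Draw $b$ uniformly from $\mathcal B$. Independently, draw a uniform $K$-element set $I$ of problems. Say that a *conflict* occurs if $\succeq_b$ and $\succeq^\circ$ disagree on two alternatives that belong to different problems in $I$. The two preferences disagree on at most $4M^2s$ ordered pairs of the $2M$ alternatives. Any two given problems both lie in $I$ with probability at most $K^2/M^2$. Hence
$$\Pr(\text{conflict})\le4K^2s.$$

By Han's inequality (Cover and Thomas, 2006, Section 17.6), the entropy of the restriction $b_I$, averaged over $I$, is at least $K/M$ times the entropy of $b$. It is therefore at least $K\log2-(K/M)\log G$. Let $T_I$ be the total variation distance between the law of $b_I$ and the uniform law. The inequalities of Pinsker and Jensen give
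$$\mathbf E\,T_I\le\sqrt{\frac{K\log G}{2M}}.$$

Choose first $s$ small and then $M$ large, so that these two bounds sum to less than $2^{-K}$. Fix $I$ with $\Pr(\text{conflict}\mid I)+T_I<2^{-K}$. Every response to the problems in $I$ then occurs, without a conflict, with positive probability. Thus every such response is rationalized by a preference that agrees with $\succeq^\circ$ across the problems in $I$. These problems are the rungs of a ladder. ∎

**Lemma 4.** *If ladders of width $2m$ exist at every height, then $N(\eta)\ge cm/(h^2\eta^{2k+2})$ for all $\eta$ below a universal threshold.*

*Proof.* Take a ladder of width $2m$ and height $K\ge32$, and divide each rung into $m$ pairs. A vector $b\in\{0,1\}^{Km}$ selects one element of each pair. This defines a set $S(b)$ and a preference $\succeq_b=\succeq_{S(b)}$. Restrict $b$ to a set $\mathcal B$ given by (F5).

Choose disjoint open neighborhoods $U_z$ of the $2Km$ alternatives on which the comparisons in (a) and (b) persist. Let $\lambda'$ be the average of the measures $\lambda_0(\cdot\mid U_z)$, and put
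$$\lambda=\Big(1-\frac1{2K}\Big)\lambda'+\frac1{2K}\lambda_0\in\Lambda.$$

Suppose that distinct $b,b'\in\mathcal B$ differ in $t_j$ coordinates on rung $j$. On that rung, $S(b)\setminus S(b')$ and $S(b')\setminus S(b)$ each have $t_j$ elements, and the two preferences rank these sets in opposite ways. Since $\sum_jt_j\ge Km/8$, the Cauchy–Schwarz inequality gives
$$d(\succeq_b,\succeq_{b'})\ge\frac12\sum_j\frac{2t_j^2}{(2Km)^2}\ge\frac1{256K}.\tag{4}$$

Let $E$ be the set of problems whose alternatives lie in neighborhoods of points on different rungs. All the $\succeq_b$ agree on $E$, and $\lambda^2(E^c)\le2/K$. Let the subject make no mistakes on $E$. Off $E$, let him choose a strictly preferred alternative with probability $(1+\tau)/2$, where $\tau=h(2/K)^k$.

Assumption 2 holds. The set in that assumption is null when $t\le2/K$, and it is contained in $E^c$ otherwise.

Compare the data with those of a subject who behaves in the same way on $E$ and flips a fair coin elsewhere. The divergence is at most $2n\tau^2/K$. By (F6), every test for $b$ errs with average probability greater than $1/4$ if $n\le cK^2m/\tau^2$.

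Now take $K=\lfloor1/(600\eta)\rfloor$. By (4), an estimate within distance $\eta$ identifies $b$. The bound follows. ∎

We can now treat the three cases of the theorem.

*Case 1.* The difference between the losses of $\succeq$ and $\succeq^*$ on one observation is a difference of two indicators, each with mean at most $d=d(\succeq,\succeq^*)$. Apply (F1) and (F4) to both families, with $\succeq$ ranging over $\mathcal P_0$. With probability at least $3/4$, every Kemeny minimizer satisfies
$$h(d/2)^{k+1}\le C\big(\sqrt{d\,\Gamma}+\Gamma\big),\qquad\Gamma=O(n^{-1}\log n).$$
Hence $d=O(\Gamma^{1/(2k+1)})$, as required.

*Case 2.* Lemmas 3 and 4 give the lower bound. For the upper bound, define $\varepsilon$ by (2), let $A=CV^2\log(2V/\varepsilon)$ with $C$ large, and use two independent samples, each of size $n=\lceil A/\varepsilon^2\rceil$.

Let $\lambda_1$ and $\lambda_2$ be the empirical measures of the $x_i$ and of the $y_i$ in the first sample. For $E=\succ\triangle\succ'$, define $\hat d(\succeq,\succeq')=(\lambda_1\times\lambda_2)(E)$. Writing $E_x$ and $E^y$ for the sections of $E$,
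$$\hat d-d=\int(\lambda_2-\lambda)(E_x)\,\mathrm d\lambda_1(x)+\int(\lambda_1-\lambda)(E^y)\,\mathrm d\lambda(y).$$
As the two preferences range over $\mathcal P_0$, the sections at almost every point have VC dimension at most $CV$ off a null set, by (F1). So (F4) gives $\mathbf E\sup|\hat d-d|\le C\sqrt{V/n}$. With probability at least $7/8$, the supremum is at most $\varepsilon$. Condition on such a first sample.

Let $\mathcal G$ be a maximal subset of $\mathcal P_0$ that is $2\varepsilon$-separated under $\hat d$, chosen greedily along a fixed enumeration. It is finite and $\varepsilon$-separated under $d$, and it has a member within $3\varepsilon$ of $\succeq^*$. The estimator minimizes $L_n$ over $\mathcal G$ on the second sample.

It remains to check (3), for which we may assume $3\varepsilon\le r\le1$. Put $s_j=2^j\varepsilon$, and let $J$ be the first index with $s_J\ge r$. Let $\mathcal G_0$ consist of the members of $\mathcal G$ within $r$ of $\succeq^*$. For $0<j<J$, let $\mathcal G_j$ be a maximal $s_j$-separated subset of $\mathcal G_0$, and let $\mathcal G_J=\{\succeq^*\}$.

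Link each member of $\mathcal G_j$ to a member of $\mathcal G_{j+1}$ within distance $s_{j+1}$. By Lemma 2, there are at most $e^{A/s_j}$ links at level $j$. The loss difference along a link is bounded by one and has second moment at most $2s_j$. By Bernstein's maximal inequality, the largest deviation at level $j$ has expectation at most
$$C\left(\sqrt{\frac An}+\frac{A}{ns_j}\right)\le C\varepsilon.$$
Summing over the $J$ levels gives (3). Lemma 1 with $\delta=1/8$ yields
$$N(\eta)\le CV^2\varepsilon^{-2}\log(2V/\varepsilon),$$
which is the stated bound.

*Case 3.* Take shattered problems $(x,y_1),\dots,(x,y_M)$, one rationalizing preference for each response, and disjoint open neighborhoods on which the required comparisons persist. Let $\lambda$ put weight $1/3$ on $\lambda_0$, weight $1/3$ on $\lambda_0(\cdot\mid U_x)$, and weight $1/(3M)$ on each $\lambda_0(\cdot\mid U_{y_i})$.

By (F5), at least $2^{M/8}$ of these preferences are at pairwise distance at least $1/36$. Error-free data have divergence $n\log2$ from coin-flipping data. Letting $M\to\infty$ in (F6) shows that no $n$ suffices when $\eta\le1/100$. ∎

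## Appendix C. Proof of Theorem 3

In the next two lemmas, all preferences are transitive and $1\le V<\infty$. Let $v$ be the supremum of the widths of ladders of height one.

**Lemma 5.** *$1\le W\le v\le CV$.*

*Proof.* One preference and $K$ alternatives without ties form a ladder of width one, so $W\ge1$. Clearly $W\le v$.

Take a ladder with a single rung $A$ of size $m$, perturbed to remove ties. Each nonempty $S\subseteq A$ has the form $\{x\}\cup\{y\in A:y\succ_Sx\}$, where $x$ is its worst element under $\succeq_S$. By (F1),
$$2^m-1\le m\sum_{i\le V}\binom{m-1}i.$$
This forces $m\le CV$. ∎

Fix $K_0$ such that there is no ladder of width $W+1$ and height $K_0$.

**Lemma 6.** *Let $(w,a)$ be either $(v,0)$ or $(W,K_0v)$. For every tie-free $\lambda$ and every $t\ge1$,*
$$\Pr(t\text{ random problems are shattered})\le\left(\frac{Cw}t\right)^t\exp\big(Ca\log^3(2t)\big).$$

*Proof.* We may assume $t\ge2w$. Let $J=\lfloor\log_2(t/w)\rfloor$. Condition on the set $Y$ of the $2t$ sampled alternatives. Their arrangement into problems is then uniformly random, and every member of $\mathcal P_0$ induces a linear order on $Y$.

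A linear order defines ordered partitions $\pi_0,\dots,\pi_J$ of $Y$. The partition $\pi_0$ has one block. To obtain $\pi_j$, split each block of $\pi_{j-1}$ into its better and worse halves, giving any odd element to the better half. Blocks of $\pi_j$ have at most $4t/2^j$ elements.

*Step 1: there are few refinements.* Fix $\pi_{j-1}$ and consider the orders that induce it. For these orders, $\pi_j$ is determined by the union of the better halves. Let $\mathcal T$ be the family of such unions.

Suppose that $\mathcal T$ shatters $A\subseteq Y$. For each $S\subseteq A$, some preference then ranks the blocks in the prescribed order and, within each block, ranks $S$ above $A\setminus S$. Consequently $A$ has at most $v$ points in every block. It has more than $W$ points in fewer than $K_0$ blocks, since otherwise it would contain a ladder of width $W+1$ and height $K_0$.

For either choice of $(w,a)$, deleting at most $a$ points of $A$ thus leaves at most $w$ in each block.

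Write $i=J-j$ and $\beta=a\log_2(2t+1)$. The partition $\pi_{j-1}$ has $2^{j-1}$ blocks, each of size at most $16w2^i$. Each block has at most $(16e2^i)^w\le2^{(i+6)w}$ subsets of size at most $w$. By (F1) and $w2^J\le t$, we get $|\mathcal T|\le Q_j$, where
$$\log_2Q_j=t\,2^{-i-1}(i+6)+\beta.$$
Summing the series gives
$$\sum_{j=1}^J\log_2Q_j\le7t+J\beta,\qquad\sum_{j=1}^J(J-j+1)\log_2Q_j\le16t+J^2\beta.\tag{5}$$
In particular, at most $2^{7t+J\beta}$ sequences $(\pi_1,\dots,\pi_J)$ arise. The set of these sequences depends only on $Y$.

*Step 2: shattering forces some sequence to split few problems.* Suppose that the problems are shattered, and select one order for each of the $2^t$ responses. By successive applications of the pigeonhole principle, there is a sequence $(\pi_1,\dots,\pi_J)$ such that, for each $j$, at least $2^t/(Q_1\cdots Q_j)$ of these orders induce $\pi_1,\dots,\pi_j$.

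Let $m_j$ be the number of problems whose two alternatives lie in different blocks of $\pi_j$. All orders inducing $\pi_j$ agree on those problems, so they produce at most $2^{t-m_j}$ responses. Hence $m_j\le\log_2(Q_1\cdots Q_j)$. By (5),
$$\sum_{j=1}^Jm_j\le16t+J^2\beta.\tag{6}$$

*Step 3: a fixed sequence rarely satisfies (6).* Fix a sequence of partitions. Let $\ell(x,y)$ be the number of levels at which $x$ and $y$ lie in different blocks, so that $\sum_jm_j=\sum_{i\le t}\ell(x_i,y_i)$.

If $x$ and $y$ are independent and uniform on $Y$, then $\ell(x,y)=l$ requires them to share a block of $\pi_{J-l}$. This has probability at most $2^{l+1-J}$. Therefore
$$\mathbf E\,4^{-\ell(x,y)}\le4\cdot2^{-J}\le8w/t.$$

The probability of any event under a uniform arrangement of $Y$ is at most $(2t)^{2t}/(2t)!\le e^{2t}$ times its probability under sampling from $Y$ with replacement. By Markov's inequality, (6) has probability at most
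$$e^{2t}\,4^{16t+J^2\beta}\,(8w/t)^t.$$
A union bound over the sequences counted in Step 1 completes the proof. ∎

The next step parallels the first-moment bound for increasing subsequences of a random permutation (Hammersley, 1972). By (F1), $\Pi_n$ is at most the number of shattered sublists of the $n$ problems. Lemma 6 gives
$$\mathbf E\,\Pi_n\le e^{Ca\log^3(2n)}\sum_{t\ge0}\frac{(Cwn)^t}{(t!)^2}\le\exp\big(C\sqrt{wn}+Ca\log^3(2n)\big).$$
The term $Ca\log^3(2n)$ is at most $\sqrt n$ plus a constant depending on $a$. Using Lemma 5, we conclude that for all $n$ and all tie-free $\lambda$,
$$\log\mathbf E\,\Pi_n\le C\sqrt{wn}+B,\tag{7}$$
where $(w,B)$ may be taken to be $(V,0)$ or $(W,B_{\mathcal P})$. The constant $B_{\mathcal P}$ depends only on $\mathcal P$. This proves the upper bounds in part 2 of the theorem.

For the lower bound, Lemma 3 gives $W\ge2$. Use the construction in Lemma 4 with $m=\lfloor W/2\rfloor$. By (4), the probability that two members of $\mathcal B$ give the same response to $n$ random problems is at most $4^{Km}e^{-n/(256K)}$. For $K=\lfloor c\sqrt{n/m}\rfloor$, with $c$ small and $n$ large, this is at most $1/2$. Hence $\mathbf E\,\Pi_n\ge2^{Km/8-1}$, and $H(n)\ge c\sqrt{Wn}$ for large $n$.

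Part 3 follows in the same way from the construction in Case 3 of Appendix B, with $M=\lfloor cn\rfloor$. The probability of a repeated response there is at most $4^Me^{-n/36}$. Part 1 follows from (F1). ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

Let $\mathcal G=\mathcal P_0\cup\{\succeq^*\}$, and let $(w,B)$ be either pair in (7).

**Lemma 7.** *If $n\ge w/\varepsilon^2$, then $\mathbf EZ(r)\le C\varepsilon\log(2+r/\varepsilon)$ for all $r>0$, provided that $B=0$ or that $\varepsilon$ is below a threshold depending on $B$.*

*Proof.* We first turn (7) into a packing bound, using the subsampling argument of Dudley (1978). For $s\in(0,1]$, let $M(s)$ be the largest number of rationalizable responses that pairwise differ on more than $sn$ of the $n$ problems.

Fix $u\ge1$, and select $m=\min\{n,\lceil(2u+2)/s\rceil\}$ of the problems uniformly without replacement. If $M(s)\ge e^u$, choose $\lceil e^u\rceil$ separated responses. They remain distinct on the selected problems with probability at least $1/2$. This is immediate if $m=n$, and otherwise the failure probability is at most $2e^{2u}e^{-sm}<1/2$.

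The selected problems are i.i.d. By (7) and Markov's inequality,
$$\Pr\big(M(s)\ge e^u\big)\le2\Pr(\Pi_m\ge e^u)\le2\exp\big(C\sqrt{wu/s}+B-u\big).$$
The right side is at most $2e^{-u/2}$ once $u\ge C(w/s+B)$. Hence
$$\mathbf E\log(2M(s))\le C(w/s+B).\tag{8}$$

For each $\succeq\in\mathcal G$ within distance $r$ of $\succeq^*$, let $g\in\{0,1\}^n$ record the problems on which it disagrees with $\succeq^*$. Let $T$ be the set of these vectors. With independent uniform signs $\sigma_i$, put
$$R=\mathbf E\max_{g\in T}\Big|\frac1n\sum_i\sigma_ig_i\Big|,\qquad\hat r=\max_{g\in T}\frac1n\sum_ig_i,\qquad\bar r=\mathbf E\hat r.$$
On problem $i$, the loss difference between $\succeq$ and $\succeq^*$ equals $g_i$ times a sign that does not depend on $\succeq$. Symmetrization therefore gives
$$\mathbf EZ(r)\le2R,\qquad\bar r\le r+2R.$$

Let $s_j=2^j\varepsilon$. Let $T_j$ be a maximal subset of $T$ that contains zero and is $s_j$-separated in normalized Hamming distance. Then $T_j=\{0\}$ when $s_j\ge\hat r$. Replacing $g$ by a nearest point of $T_0$ changes the signed average by at most $\varepsilon$.

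Link each point of $T_j$ to a point of $T_{j+1}$ within distance $2s_j$. Given the problems, the largest signed average along these links has expected absolute value at most
$$\mathbf 1\{\hat r>s_j\}\sqrt{4s_j\log(2M(s_j))/n}.$$
By the Cauchy–Schwarz and Markov inequalities and (8),
$$R\le\varepsilon+C\sum_{j:\,s_j<1}\sqrt{\min\{1,\bar r/s_j\}\,\frac{w+Bs_j}{n}}\le C\varepsilon\log(2+\bar r/\varepsilon)+C\varepsilon\sqrt B\,\bar r^{1/4}.$$
The last step uses $n\ge w/\varepsilon^2$ and $\min\{s_j,\bar r\}\le\sqrt{s_j\bar r}$.

If $B=0$, or if $\varepsilon$ is small enough in terms of $B$, then $\sqrt B\,x^{1/4}\le\log(2+x/\varepsilon)$ for all $x\in[0,1]$. Indeed, the left side is at most $\log2$ near zero, and away from zero the right side tends uniformly to infinity as $\varepsilon\to0$. Hence
$$R/\varepsilon\le C\log\big(2+(r+2R)/\varepsilon\big)\le C\log(2+r/\varepsilon)+C\log(1+R/\varepsilon).$$
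The last term is at most $R/(2\varepsilon)$ plus a constant. Rearranging proves the lemma. ∎

Part 1 of Theorem 2 follows from Lemmas 1 and 7, with $(w,B)=(V,0)$ and $\varepsilon$ as in (2). Section A.1 extends the conclusion from minimizers in $\mathcal G$ to all Kemeny minimizers.

For part 2, Lemmas 3 and 5 give $2\le W\le CV$. Since $\varepsilon\le\eta/3$, Lemma 7 applies with $(w,B)=(W,B_{\mathcal P})$ once $\eta$ is small. Lemma 1 then gives the upper bound. Lemma 4 with $m=\lfloor W/2\rfloor$ gives the lower bound. ∎

For Corollary 1, let $\varepsilon=c\,r(\eta)/\log(2/r(\eta))$ and $n\ge(V+\log(2/\delta))/\varepsilon^2$. Lemma 7 does not use Assumption 2. Together with the bounded differences inequality, it shows that with probability at least $1-\delta$, every Kemeny minimizer satisfies
$$L(\succeq)-L(\succeq^*)\le Z(1)\le C\varepsilon\log(2+1/\varepsilon).$$
For small $c$ this is less than $r(\eta)$, so $\rho(\succeq,\succeq^*)<\eta$. ∎

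## Appendix E. Proof of Proposition 1

Let $X$ be the union of the intervals $[2i,2i+1]$, $i\ge1$. To form a member of $\mathcal P$, start from either $\ge$ or $\le$. Choose a possibly incomplete matching of the intervals, and reverse all comparisons between matched intervals.

These relations are complete and closed, and their only ties are on the diagonal. So every atomless measure with full support belongs to $\Lambda$. Problems that use disjoint pairs of intervals are shattered, so $D=\infty$. At most $2(m+1)$ responses to $(x,y_1),\dots,(x,y_m)$ are rationalizable, so $V\le3$.

For part 1, let $\succeq^*$ be $\ge$. Choose $\lambda\in\Lambda$ that gives each interval mass at most $1/(8n^2)$. With probability at least $3/4$, the $2n$ alternatives lie in different intervals. Start from $\le$, and match the two intervals of each problem on which $\le$ contradicts the observed choice. The resulting preference makes no mistakes on the sample. It agrees with $\ge$ on a set of measure at most $1/(8n^2)$.

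For part 2, the upper bound is given by Theorem 1. For the lower bound, choose $\lambda\in\Lambda$ with mass $1/(4K)$ on each of the first $2K$ intervals. Each permutation of $K$ elements matches the first $K$ intervals with the next $K$, and so defines a modification of $\ge$.

At most $2^K\lfloor K/2\rfloor!$ permutations differ from a given one in fewer than $K/2$ places. For large $K$, greedy selection therefore yields $e^{cK\log K}$ permutations that pairwise differ in at least $K/2$ places. The corresponding preferences are at pairwise distance at least $1/(32K)$.

Let every choice be mistaken with probability $(1-h)/2$. Each of these preferences differs from $\ge$ on a set of measure $1/(8K)$. The divergence of its data from the data under $\ge$ is
$$\frac{n}{8K}\,h\log\frac{1+h}{1-h}.$$
By (F6), identifying the permutation with probability $3/4$ requires $n$ to be at least a constant multiple of $K^2\log K$, where the constant depends on $h$. Taking $K=\lfloor1/(100\eta)\rfloor$ completes the proof. ∎
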